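# Null Limits and Worst-case Size of the Random Integration Test under Arbitrary Pairing of Factor-model Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the random integration test of Huang and Song (2026) when each of two high-dimensional vectors follows the usual factor model, with bounded eighth moments and a diffuse spectrum, but their joint law is arbitrary. We prove that every such pairing obeys an asymptotic Isserlis formula. Consequently, under uncorrelatedness, every limit of the statistic is a weighted sum of centered chi-square variables plus a normal variable whose variance is determined by the weights. The weights sum to at most a number $\rho\le1$ computed from the two marginal spectra. For Gaussian marginals, every law of this form occurs. At nominal levels up to $0.078$, the test is never asymptotically conservative, and we find its exact worst-case size for Gaussian marginals. When $\rho=1$, this is about $0.155$ at the nominal level $0.05$. No relation between the sample size and the dimensions is needed.

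## 1. Introduction

Two measurements on the same subject can be uncorrelated and still strongly dependent. For example, methylation and expression may be positively associated in one latent group of patients and negatively associated in another. A test of uncorrelatedness should keep its level in such a population. In fixed dimension, calibrating it as a test of independence can fail badly. For a single correlation coefficient the cause is a wrong variance, and studentization repairs it (DiCiccio and Romano, 2017).

In high dimensions, many tests rest on the RV coefficient (Escoufier, 1973) or on distance correlation. Their null limits were derived under independence by Székely and Rizzo (2013) and Gao et al. (2021). Hyodo et al. (2020) and Han and Shen (2021) treated jointly Gaussian data. Zhu et al. (2020) showed that distance correlation behaves like a covariance statistic when the dimensions are very large. Under conditions on the joint law, they concluded that it has trivial power against uncorrelated alternatives.

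The work closest to ours is Huang and Song (2026), who built on the random integration of Jiang et al. (2023). They proved that a weighted RV-type statistic is asymptotically standard normal under uncorrelatedness. Their model makes both vectors linear functions of one vector with nearly independent components. It therefore restricts the pairing as well as the marginals. We ask what happens if the marginal assumptions are kept and the pairing is left free.

General results on degenerate U-statistics (Wang and Xu, 2022; Huang et al., 2023; Cai and Hu, 2026) reduce such statistics to Gaussian quadratic forms. They express the limit through the spectrum of an unknown operator and do not say which spectra are possible. To our knowledge, this has not been determined even for standard normal marginals.

Our answer has three parts, under Assumptions 3.1–3.2 below. First, the mixed fourth moments of any pairing have asymptotically the same form as those of a Gaussian mixture. Second, all null limits have the form

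$$
\frac1{\sqrt2}\sum_{m\ge1}\lambda_m(N_m^2-1)+\Big(1+\sum_{m\ge1}\lambda_m^2\Big)^{1/2}N_0,\qquad \lambda_m\ge0,\quad\sum_m\lambda_m\le\rho,
$$

with independent standard normal $N_m$. All these laws occur for Gaussian marginals. Thus a pairing cannot change the variance without destroying normality, and studentization cannot repair the test. Third, we identify the least favorable limit at the usual small levels.

The main step is a dimension-free upper bound on the variance, which shows that all inflation comes from the chi-square weights. It applies the iterated noncommutative Khintchine inequality (Haagerup and Pisier, 1993; see also Bandeira et al., 2025) on dyadic blocks of the two spectra. The tail comparison adapts a differentiation argument of Bock et al. (1987) and Székely and Bakirov (2003).

Section 2 defines the statistics, Section 3 states the results, Section 4 gives numerical values, and Section 5 concludes. All proofs are in the supplementary material. We write $|\cdot|$ for the Euclidean (Frobenius) norm of a vector, matrix or tensor, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|$ for the operator norm. Limits are taken as $n\to\infty$, and all distributions may depend on $n$.

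## 2. Testing procedures

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R^q$. Denote the means by $\mu_1,\mu_2$, the variance matrices by $\Sigma_1,\Sigma_2$, and the cross-covariance by $\Sigma$. The null hypothesis is $\mathcal H_0:\Sigma=0$. Fix nonrandom positive semidefinite weights $W_1,W_2$ with $\tau_r=\operatorname{tr}((W_r\Sigma_r)^2)>0$.

For symmetric arrays $f,g$, define

$$
\mathcal B(f,g)=\operatorname{avg}f_{ij}g_{ij}-2\operatorname{avg}f_{ij}g_{jk}+\operatorname{avg}f_{ij}g_{kl},
$$

where the averages run over distinct indices. This form vanishes if either array is *additive*, that is, of the form $c_i+c_j$. With $f_{ij}=X_i'W_1X_j$ and $g_{ij}=Y_i'W_2Y_j$, put

$$
\hat Q_n=\mathcal B(f,g),\quad\hat\tau_1=\mathcal B(f,f),\quad\hat\tau_2=\mathcal B(g,g),\quad
\hat T_n=\sqrt{\frac{n(n-1)}2}\,\frac{\hat Q_n}{\sqrt{\hat\tau_1\hat\tau_2}}. \tag{2.1}
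$$

Here $\hat Q_n$ is unbiased for $Q=\operatorname{tr}(W_1\Sigma W_2\Sigma')$. Huang and Song take $p=q$ and $W_1=W_2$, and reject when $\hat T_n$ exceeds the normal quantile $z_{1-\alpha}$.

We also consider a sign-multiplier calibration, a standard device for degenerate U-statistics (Dehling and Mikosch, 1994; Wang and Xu, 2022). Let

$$
\tilde f_{ij}=f_{ij}-\operatorname{avg}_kf_{ik}-\operatorname{avg}_kf_{jk}+\operatorname{avg}_{k\ne l}f_{kl},\qquad k,l\notin\{i,j\},
$$

and define $\tilde g$ likewise. For independent uniform signs $e_i$, set

$$
T_n^*=\{2n(n-1)\hat\tau_1\hat\tau_2\}^{-1/2}\sum_{i\ne j}e_ie_j\tilde f_{ij}\tilde g_{ij}.
$$

Let $\hat c_\alpha$ be the $(1-\alpha)$-quantile of $T_n^*$ given the data.

## 3. Asymptotic theory

### 3.1 Asymptotic null distribution

Normalize the two vectors as

$$
U=\tau_1^{-1/4}W_1^{1/2}(X-\mu_1),\qquad V=\tau_2^{-1/4}W_2^{1/2}(Y-\mu_2).
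$$

Their variance matrices $A,B$ satisfy $|A|=|B|=1$. Let $a_1\ge a_2\ge\cdots$ and $b_1\ge b_2\ge\cdots$ be the eigenvalues of $A$ and $B$, padded with zeros. Put

$$
\delta_n=a_1b_1,\qquad\rho_n=\sum_ia_ib_i\le1.
$$

**Assumption 3.1.** $X=\mu_1+\Gamma_1Z_1$ and $Y=\mu_2+\Gamma_2Z_2$ for nonrandom matrices $\Gamma_1,\Gamma_2$. The components of $Z_1$ and $Z_2$ have mean zero, variance one and uniformly bounded eighth moments. Within each of the two vectors, mixed moments of total order at most eight factorize over distinct components.

**Assumption 3.2.** $\delta_n\to0$ and $\rho_n\to\rho\in[0,1]$.

Assumption 3.1 places no restriction on how $Z_1$ and $Z_2$ are coupled. Huang and Song's model has $Z_1=Z_2$. Their trace condition amounts to $a_1\to0$ and $b_1\to0$, so it implies $\delta_n\to0$. Convergence of $\rho_n$ can always be arranged along a subsequence. The number $\rho_n$ is the largest RV coefficient compatible with $A$ and $B$. The same sum appears in the Gaussian Gromov–Wasserstein problem (Salmona et al., 2021).

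The pairing enters through the positive semidefinite operator

$$
K_n\Psi=\mathbb E[(U'\Psi V)\,UV']
$$

on $p\times q$ matrices. Let $\lambda_{n1}\ge\lambda_{n2}\ge\cdots$ be its eigenvalues, with orthonormal eigenmatrices $\Psi_{nm}$. The eigenvalues are bounded by (A.1) below. Hence every subsequence has a further subsequence along which

$$
\lambda_{nm}\longrightarrow\lambda_m\quad\text{for each }m. \tag{3.1}
$$

Let $\mathcal S_\rho$ be the set of nonincreasing nonnegative sequences with sum at most $\rho$. We write $U(i)$ for the $i$th coordinate of $U$. The first theorem does not require $\mathcal H_0$.

**Theorem 3.1.** *Suppose Assumptions 3.1–3.2 and (3.1) hold. Then $\lambda\in\mathcal S_\rho$,*

$$
\operatorname{tr}(K_n^2)\longrightarrow1+2\sum_m\lambda_m^2, \tag{3.2}
$$

*and, for a tensor $\varepsilon$ with $|\varepsilon|\to0$,*

$$
\mathbb E[U(i)U(j)V(k)V(l)]=A_{ij}B_{kl}+\sum_{m\le pq}\lambda_m\big(\Psi_{nm,ik}\Psi_{nm,jl}+\Psi_{nm,il}\Psi_{nm,jk}\big)+\varepsilon_{ijkl}. \tag{3.3}
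$$

For a Gaussian pair with a random latent cross-covariance, an identity of the form (3.3) follows from Isserlis' formula. Theorem 3.1 says that no other pairing produces anything else at leading order.

Some marginal assumption is necessary. Multiply two independent standard normal vectors by a common independent, bounded, positive and nonconstant scale $s$ with $\mathbb Es^2=1$. Then $\lambda=0$, but $\operatorname{tr}(K_n^2)=(\mathbb Es^4)^2>1$.

Let $N_0,N_m,\tilde N_m$ be independent standard normal variables, and define

$$
\zeta_m=\frac{N_m^2-1}{\sqrt2}+\tilde N_m,\qquad L_\lambda=N_0+\sum_{m\ge1}\lambda_m\zeta_m .
$$

This is the law displayed in the introduction.

**Theorem 3.2.** *Suppose Assumption 3.2 holds.*

1. *Under Assumption 3.1, $\mathcal H_0$ and (3.1), $\hat T_n\xrightarrow{d}L_\lambda$.*
2. *For every $\lambda\in\mathcal S_\rho$, there are uncorrelated couplings of $\mathcal N(\mu_1,\Sigma_1)$ and $\mathcal N(\mu_2,\Sigma_2)$ that satisfy (3.1).*

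*Thus, for Gaussian marginals, the set of subsequential null limits over all pairings is exactly $\{L_\lambda:\lambda\in\mathcal S_\rho\}$.*

When $Z_1=Z_2$, the variable $U'\Psi V$ is a quadratic form in $Z_1$, and Lemma A.1(3) gives

$$
\lambda_{n1}\le Q/\sqrt{\tau_1\tau_2}+C\delta_n. \tag{3.4}
$$

Huang and Song's null limit is therefore the point $\lambda=0$. If $\rho=0$, their conclusion extends to every uncorrelated pairing.

**Corollary 3.1.** *Suppose Assumptions 3.1–3.2 and $\mathcal H_0$ hold. If $\hat T_n$ or $\hat Q_n/\operatorname{Var}^{1/2}(\hat Q_n)$ converges to a normal law, then $\lambda_{n1}\to0$ and $\hat T_n\xrightarrow{d}\mathcal N(0,1)$.*

So even the exact variance gives a normal limit only when no correction was needed.

### 3.2 Asymptotic size

Define

$$
\alpha^*(\rho)=\mathbb P(N_0+\rho\zeta_1>z_{1-\alpha}),
$$

and let $c_\alpha(\rho)$ be the $(1-\alpha)$-quantile of $N_0+\rho\zeta_1$.

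**Theorem 3.3.** *Suppose Assumptions 3.1–3.2 and $\mathcal H_0$ hold. Let $\alpha\in(0,1/2)$ satisfy $z_{1-\alpha}\ge\sqrt2\rho$, as is always the case for $\alpha\le0.078$.*

1. *Every limit point of $\mathbb P(\hat T_n>z_{1-\alpha})$ lies in $[\alpha,\alpha^*(\rho)]$. The probability tends to $\alpha$ if and only if $\lambda_{n1}\to0$.*
2. *For Gaussian marginals, every value in this interval is the limit for some sequence of uncorrelated pairings.*
3. *$\limsup\mathbb P(\hat T_n>c_\alpha(\rho))\le\alpha$. For Gaussian marginals, no smaller constant has this property for all uncorrelated pairings.*

The upper endpoint is attained by two equally likely Gaussian groups with opposite cross-covariances. The next result shows that the multiplier calibration adapts to the pairing.

**Theorem 3.4.** *Suppose Assumptions 3.1–3.2 hold and $\alpha\in(0,1)$. Under $\mathcal H_0$, $\mathbb P(\hat T_n>\hat c_\alpha)\to\alpha$. With or without $\mathcal H_0$, $\hat c_\alpha\xrightarrow{p}z_{1-\alpha}$ whenever $\lambda_{n1}\to0$.*

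By (3.4), the last condition holds under the alternatives of Huang and Song, which have $Q/\sqrt{\tau_1\tau_2}\to0$. The two critical values then agree asymptotically.

Finally, the expansion used by Zhu et al. (2020) transfers our results to distance correlation. Let $\hat T_n^{\rm d}$ be (2.1) computed from $f_{ij}=|X_i-X_j|$ and $g_{ij}=|Y_i-Y_j|$. This is the statistic of Gao et al. (2021).

**Corollary 3.2.** *Suppose Assumptions 3.1–3.2 and $\mathcal H_0$ hold with identity weights, and $n^2\operatorname{tr}(\Sigma_r^2)/\operatorname{tr}^2(\Sigma_r)\to0$ for $r=1,2$. Then $\hat T_n^{\rm d}-\hat T_n\xrightarrow{p}0$, so Theorems 3.2–3.3 apply to $\hat T_n^{\rm d}$.*

In this regime, and at the levels of Theorem 3.3, $\alpha^*(\rho)$ is exactly the largest limiting power of the distance correlation test against uncorrelated alternatives with Gaussian marginals.

## 4. Numerical illustration

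Conditioning on $N_1$ gives

$$
\mathbb P(N_0+\rho\zeta_1>t)=\mathbb E\,\Phi\!\left(\frac{\rho(N_1^2-1)/\sqrt2-t}{\sqrt{1+\rho^2}}\right).
$$

Table 1 evaluates this integral by quadrature. Its entries are rounded limits, not finite-sample rejection rates.

**Table 1.** Worst-case sizes and least favorable critical values.

| $\rho$ | $\alpha^*(\rho)$ at $\alpha=0.05$ | $\alpha^*(\rho)$ at $\alpha=0.01$ | $c_{0.05}(\rho)$ |
|---|---|---|---|
| 0 | 0.050 | 0.010 | 1.64 |
| 0.5 | 0.089 | 0.033 | 2.05 |
| 1 | 0.155 | 0.087 | 2.95 |

For identity variance matrices and weights, $\rho_n=\{\min(p,q)/\max(p,q)\}^{1/2}$. If $\Sigma_1=\Sigma_2$ and $W_1=W_2$, then $\rho_n=1$ for every choice of the common weight.

## 5. Conclusion

Factor-model marginals with a diffuse spectrum do not make the random integration statistic asymptotically normal under uncorrelatedness. They do confine its limits to an explicit family, whose worst member at the usual small levels is a two-group Gaussian mixture.

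We proved attainability of the whole family only for Gaussian marginals. For other marginals the attainable set may be smaller. Rates of convergence, and the least favorable limit when $z_{1-\alpha}<\sqrt2\rho$, are not addressed here.

## References

Bandeira, A. S., K. Lucca, P. Nizić-Nikolac, and R. van Handel (2025). Matrix chaos inequalities and chaos of combinatorial type. *Proc. 57th ACM Symposium on Theory of Computing*.

Bock, M. E., P. Diaconis, F. W. Huffer, and M. D. Perlman (1987). Inequalities for linear combinations of gamma random variables. *Canad. J. Statist.* 15, 387–395.

Cai, L. and Q. Hu (2026). Approximation theorems for high-dimensional canonical U-statistics: Gaussian chaos and phase transition. arXiv:2609.20529.

Dehling, H. and T. Mikosch (1994). Random quadratic forms and the bootstrap for U-statistics. *J. Multivariate Anal.* 51, 392–413.

DiCiccio, C. J. and J. P. Romano (2017). Robust permutation tests for correlation and regression coefficients. *J. Amer. Statist. Assoc.* 112, 1211–1220.

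Escoufier, Y. (1973). Le traitement des variables vectorielles. *Biometrics* 29, 751–760.

Gao, L., Y. Fan, J. Lv, and Q.-M. Shao (2021). Asymptotic distributions of high-dimensional distance correlation inference. *Ann. Statist.* 49, 1999–2020.

Haagerup, U. and G. Pisier (1993). Bounded linear operators between C\*-algebras. *Duke Math. J.* 71, 889–925.

Han, Q. and Y. Shen (2021). Generalized kernel distance covariance in high dimensions: non-null CLTs and power universality. arXiv:2106.07725.

Huang, K. H., X. Liu, A. B. Duncan, and A. Gandy (2023). A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. *Proc. 36th Conference on Learning Theory*.

Huang, S. and X. Song (2026). Paired sample tests for high-dimensional uncorrelatedness via random integration. arXiv:2606.15636.

Hyodo, M., T. Nishiyama, and T. Pavlenko (2020). Testing for independence of high-dimensional variables: ρV-coefficient based approach. *J. Multivariate Anal.* 178, 104627.

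Jiang, Y., C. Wen, Y. Jiang, X. Wang, and H. Zhang (2023). Use of random integration to test equality of high dimensional covariance matrices. *Statist. Sinica* 33, 2359–2380.

Salmona, A., J. Delon, and A. Desolneux (2021). Gromov–Wasserstein distances between Gaussian distributions. arXiv:2104.07970.

Székely, G. J. and N. K. Bakirov (2003). Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields* 126, 184–202.

Székely, G. J. and M. L. Rizzo (2013). The distance correlation t-test of independence in high dimension. *J. Multivariate Anal.* 117, 193–213.

Wang, R. and W. Xu (2022). An approximate randomization test for the high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. *Biometrika* 109, 1117–1132.

Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class L. *Ann. Probab.* 6, 523–531.

Zhu, C., X. Zhang, S. Yao, and X. Shao (2020). Distance-based and RKHS-based dependence metrics in high dimension. *Ann. Statist.* 48, 3366–3394.

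---

# Supplementary Material

## A. Preliminary lemmas

Constants $C$ depend only on the moment bound in Assumption 3.1. Constants $C_\epsilon$ may also depend on $\epsilon$.

For a tensor $H=(H_{ijkl})$, let $H_{ik|jl}$ be its *unfolding* into a matrix with rows $(i,k)$ and columns $(j,l)$. Other unfoldings are written in the same way. Put

$$
\sigma(H)=\max\{\|H_{k|ijl}\|,\ \|H_{l|ijk}\|,\ \|H_{ik|jl}\|,\ \|H_{il|jk}\|\}\le|H|.
$$

Let $K_{ijkl}=\mathbb E[U(i)U(j)V(k)V(l)]$, so that $K_n=K_{ik|jl}$, and let $R_{ijkl}=K_{ijkl}-A_{ij}B_{kl}$. Write $U=D_1Z_1$ and $V=D_2Z_2$, where $D_1D_1'=A$ and $D_2D_2'=B$. For the normalized observations, set $F_{ij}=U_i'U_j$ and $G_{ij}=V_i'V_j$.

The first lemma collects known inequalities. Part (2) is the fourth-moment case of the iterated noncommutative Khintchine inequality.

**Lemma A.1.** *Under Assumption 3.1, let $Z$ be $Z_1$ or $Z_2$. Let $M$ be a nonrandom matrix and $H$ a nonrandom tensor, and put $H_{ij}=(H_{ijkl})_{k,l}$. Then:*

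1. $\mathbb E|MZ|^8\le C|M|^8$.
2. $\mathbb E\big\|\sum_{i,j}H_{ij}\{Z(i)Z(j)-1_{i=j}\}\big\|^4\le C|H|^2\sigma(H)^2$.
3. $\mathbb E(Z'MZ-\operatorname{tr}M)^4\le C|M|^4$ *for square $M$.*

*Proof.* Write $\|M\|_{S_4}^4=\operatorname{tr}((MM')^2)$, so that $\|M\|^4\le\|M\|_{S_4}^4\le|M|^2\|M\|^2$. We prove (2) for the norm $\|\cdot\|_{S_4}$. All left sides are then expectations of polynomials of degree at most eight. We may therefore take the components of $Z$ to be independent.

For a single row, (1) is Rosenthal's inequality. Minkowski's inequality in $L^4$ extends it to several rows.

For (2), let $w_i$ be independent and centered, with bounded fourth moments. Expand the trace, keep the terms with paired indices, and use $\operatorname{tr}((M_iM_j')^2)\le|M_iM_j'|^2$. This gives

$$
\mathbb E\Big\|\sum_iw_iM_i\Big\|_{S_4}^4\le C\Big(\Big|\sum_iM_iM_i'\Big|^2+\Big|\sum_iM_i'M_i\Big|^2\Big).
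$$

The two terms on the right are the values of $\|\cdot\|_{S_4}^4$ at the horizontal and vertical concatenations of the $M_i$.

For the terms with $i=j$ in (2), apply this inequality with $w_i=Z(i)^2-1$. The sum over $i\ne j$ equals

$$
4\,\mathbb E_I\sum_{i\in I,\,j\notin I}H_{ij}Z(i)Z(j),
$$

where $I$ is a uniformly random subset. By Jensen's inequality we may fix $I$. Then apply the inequality twice, first in the variables indexed by $I$ and then in the others. Every resulting concatenation is, up to transposition, a submatrix of one of the four unfoldings in $\sigma(H)$. This proves (2). Part (3) is the case of $1\times1$ matrices $H_{ij}$. ∎

Applying part (1) twice gives $\mathbb EF_{12}^8\le C|D_1'D_1|^8=C$. The same holds for $G_{12}$. Hence, for any pairing,

$$
\mathbb E(F_{12}G_{12})^4\le C,\qquad\operatorname{tr}(K_n^2)=\mathbb E(F_{12}G_{12})^2\le C. \tag{A.1}
$$

The next lemma is the main step of the paper.

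**Lemma A.2.** *Under Assumptions 3.1–3.2 and (3.1), $\limsup|R|^2\le2\sum_m\lambda_m^2$.*

*Proof.* **Step 1: dyadic blocks.** Rotate $U$ and $V$ so that $A$ and $B$ are diagonal with nonincreasing entries. For $r\ge0$, block $r$ consists of the coordinates $2^r\le i<2^{r+1}$. We add zero coordinates to complete the last block. Put $x_r=2^{r/2}a_{2^r}$ and $y_t=2^{t/2}b_{2^t}$. Monotonicity of the eigenvalues gives

$$
\sum_rx_r^2\le2,\qquad\sum_ty_t^2\le2,\qquad x_ry_t\le2^{(r+t)/2}\delta_n. \tag{A.2}
$$

Write block $r$ of $U$ as $\sqrt{x_r}\,\xi_r$ and block $t$ of $V$ as $\sqrt{y_t}\,\eta_t$. If $x_r=0$, set $\xi_r=0$, and likewise for $\eta_t$. Then $\xi_r=2^{-r/4}O_rZ_1$ with $\|O_r\|\le1$. By Lemma A.1(1),

$$
(\mathbb E|M\xi_r|^8)^{1/8}\le C2^{-r/4}|M|,\qquad(\mathbb E|\xi_r|^8)^{1/8}\le C2^{r/4}, \tag{A.3}
$$

and the same bounds hold for $\eta_t$. Bounding $|\xi_r'\Psi\eta_t|$ by either $|\xi_r||\Psi\eta_t|$ or $|\Psi'\xi_r||\eta_t|$, we obtain

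$$
\mathbb E(\xi_r'\Psi\eta_t)^2\le C2^{-|r-t|/2}|\Psi|^2. \tag{A.4}
$$

For $\nu=(r,s,t,u)$, define

$$
K^\nu=\mathbb E[\xi_r\otimes\xi_s\otimes\eta_t\otimes\eta_u],\quad
E^\nu=\mathbb E[\xi_r\otimes\xi_s]\otimes\mathbb E[\eta_t\otimes\eta_u],\quad R^\nu=K^\nu-E^\nu.
$$

Then

$$
|R|^2=\sum_\nu x_rx_sy_ty_u|R^\nu|^2.
$$

Moreover $|E^\nu|\le1$. The unfoldings $ik|jl$ and $il|jk$ of $E^\nu$ have operator norm at most $2^{-(r+s+t+u)/4}$.

**Step 2: decay between different scales.** Put

$$
\theta=2^{(t+u-r-s)/4},\qquad d=|r+s-t-u|,
$$

$$
\Delta=\min\{|r-t|+|s-u|,\ |r-u|+|s-t|\}.
$$

For any tensor $T$, we have $\langle R^\nu,T\rangle=\mathbb E[\eta_t'M\eta_u]$, where

$$
M=\sum_{i,j}T_{ij}\{\xi_r(i)\xi_s(j)-\mathbb E\xi_r(i)\xi_s(j)\}.
$$

The pointwise bound $|\eta_t'M\eta_u|\le|\eta_t||\eta_u|\|M\|$ holds whatever the pairing. Hölder's inequality, (A.3) and Lemma A.1(2) give

$$
|\langle R^\nu,T\rangle|\le C\theta\,|T|^{1/2}\sigma(T)^{1/2}. \tag{A.5}
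$$

Here we used that applying the contractions $O_r',O_s'$ to the first two indices of $T$ increases neither $|T|$ nor $\sigma(T)$.

Taking $T=R^\nu$ gives $|R^\nu|\le C\theta$. Interchanging $X$ and $Y$ gives $|R^\nu|\le C/\theta$. Therefore

$$
|R^\nu|\le C2^{-d/4},\qquad|K^\nu|\le C. \tag{A.6}
$$

Next take $T_{ijkl}=c_kS_{ijl}$ with $|c|=|S|=1$. Then $\langle R^\nu,T\rangle=\mathbb E[(c'\eta_t)(\eta_u'w)]$, where

$$
w(l)=\sum_{i,j}S_{ijl}\{\xi_r(i)\xi_s(j)-\mathbb E\xi_r(i)\xi_s(j)\}.
$$

Lemma A.1(3) gives $\mathbb E|w|^2\le C2^{-(r+s)/2}$. By Hölder's inequality and (A.3), and by symmetry for the second bound,

$$
\|R^\nu_{k|ijl}\|\le C\theta2^{-t/2},\qquad\|R^\nu_{l|ijk}\|\le C\theta2^{-u/2}. \tag{A.7}
$$

By (A.4), the Cauchy–Schwarz inequality and the bound on $E^\nu$, the other two unfoldings in $\sigma(R^\nu)$ have norm at most $C2^{-\Delta/4}$.

The quantities $|R^\nu|$, $d$ and $\Delta$ are unchanged when we interchange $r$ with $s$, $t$ with $u$, or $X$ with $Y$. So we may assume that $r$ is the smallest of the four indices and that $t\le u$. Then

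$$
\Delta\le2(t-r)+d\le2t+d,
$$

and hence $\sigma(R^\nu)\le C2^{d/2-\Delta/4}$. Now (A.5) with $T=R^\nu$ gives

$$
|R^\nu|^3\le C\theta^2\sigma(R^\nu)\le C2^{d-\Delta/4}.
$$

Multiplying by $|R^\nu|^4\le C2^{-d}$ from (A.6) yields $|R^\nu|^7\le C2^{-\Delta/4}$. Thus, for every $\nu$,

$$
|R^\nu|^2\le C2^{-\Delta/14}. \tag{A.8}
$$

**Step 3: large eigenvalues account for each block.** Fix $\epsilon\in(0,1)$. Let $K_{rt}$ be the operator $\Psi\mapsto\mathbb E[(\xi_r'\Psi\eta_t)\xi_r\eta_t']$. Let $P_{rt}$ be its spectral projection for eigenvalues larger than $\epsilon$. By (A.6) with $\nu=(r,r,t,t)$, and by (A.4),

$$
\operatorname{rank}P_{rt}\le C\epsilon^{-2},\qquad\operatorname{tr}(P_{rt}K_{rt})\le C\epsilon^{-2}2^{-|r-t|/2}. \tag{A.9}
$$

Let $\Psi$ be a unit eigenmatrix of $K_{rt}$ with eigenvalue $\ell>\epsilon$. For unit vectors $c,\tilde c$,

$$
\ell\,c'\Psi\tilde c=\mathbb E[(c'\xi_r)(\tilde c'\eta_t)(\xi_r'\Psi\eta_t)]\le C2^{-(r+t)/4}\sqrt\ell.
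$$

Consequently,

$$
\|\Psi\|\le C\epsilon^{-1/2}2^{-(r+t)/4}. \tag{A.10}
$$

Define tensors $S^\nu$ and $\tilde S^\nu$ by

$$
S^\nu_{ik|jl}=P_{rt}K^\nu_{ik|jl}P_{su},\qquad\tilde S^\nu_{il|jk}=P_{ru}K^\nu_{il|jk}P_{st}.
$$

With $h=\min(r,s,t,u)$, we claim that

$$
|R^\nu|^2\le|S^\nu|^2+|\tilde S^\nu|^2+C\epsilon^{1/4}+C_\epsilon2^{-h/4}. \tag{A.11}
$$

The claim is symmetric in $X$ and $Y$, so assume $\theta\le1$.

By (A.9), $S^\nu$ is a combination, with bounded coefficients, of at most $C\epsilon^{-4}$ tensors $\Psi_{ik}\tilde\Psi_{jl}$. Here $\Psi$ and $\tilde\Psi$ are unit eigenmatrices to which (A.10) applies. The unfoldings $k|ijl$, $l|ijk$ and $il|jk$ of such a tensor have norms $\|\Psi\|$, $\|\tilde\Psi\|$ and $\|\Psi\|\|\tilde\Psi\|$. These three unfoldings of $S^\nu$ therefore have norm at most $C_\epsilon2^{-h/2}$.

For the remaining unfolding, the Cauchy–Schwarz inequality and (A.4) give

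$$
\|(K^\nu-S^\nu)_{ik|jl}\|\le\|(I-P_{rt})K^\nu_{ik|jl}\|+\|K^\nu_{ik|jl}(I-P_{su})\|\le C\sqrt\epsilon.
$$

The same statements hold for $\tilde S^\nu$, with $k$ and $l$ interchanged.

Put $T=R^\nu-S^\nu-\tilde S^\nu$. These bounds, (A.6), (A.7) and the bound on $E^\nu$ show that

$$
|T|\le C,\qquad\sigma(T)\le C\sqrt\epsilon+C_\epsilon2^{-h/2}.
$$

By (A.5), $\langle R^\nu,T\rangle\le C\epsilon^{1/4}+C_\epsilon2^{-h/4}$. Since $S^\nu$ is an orthogonal projection of $K^\nu$,

$$
\langle R^\nu,S^\nu\rangle=|S^\nu|^2-\langle E^\nu,S^\nu\rangle\le|S^\nu|^2+C_\epsilon2^{-h},
$$

and likewise for $\tilde S^\nu$. Adding the three inner products proves (A.11).

**Step 4: summation.** Combine (A.8) and (A.11), bounding a minimum by a geometric mean:

$$
|R^\nu|^2\le|S^\nu|^2+|\tilde S^\nu|^2+2^{-\Delta/28}\big(C\epsilon^{1/8}+C_\epsilon2^{-h/8}\big).
$$

Multiply by $x_rx_sy_ty_u$ and sum over $\nu$. With $P=\bigoplus_{r,t}P_{rt}$, each of the first two terms sums to $|PK_nP|^2$.

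For the last term, put $w_{rt}=x_ry_t2^{-|r-t|/28}$. Then

$$
x_rx_sy_ty_u2^{-\Delta/28}\le w_{rt}w_{su}+w_{ru}w_{st}.
$$

By (A.2) and the Cauchy–Schwarz inequality along diagonals, $\sum w_{rt}\le C$. By (A.2) and dominated convergence,

$$
\sum_{r,t}w_{rt}2^{-\min(r,t)/8}\le\sum_{r,t}x_ry_t2^{-\max(r,t)/28}\longrightarrow0.
$$

Also $2^{-h/8}\le2^{-\min(r,t)/8}+2^{-\min(s,u)/8}$, and the same holds with $t$ and $u$ interchanged. It follows that

$$
|R|^2\le2|PK_nP|^2+C\epsilon^{1/8}+o(1).
$$

By (A.9) and (A.2),

$$
\operatorname{tr}(PK_nP)=\sum_{r,t}x_ry_t\operatorname{tr}(P_{rt}K_{rt})\le C\epsilon^{-2}.
$$

The $m$th eigenvalue of $PK_nP$ is thus at most $\min(\lambda_{nm},C\epsilon^{-2}/m)$. Dominated convergence gives $\limsup|PK_nP|^2\le\sum_m\lambda_m^2$. Letting $\epsilon\downarrow0$ finishes the proof. ∎

The following invariance principle is standard; compare Huang et al. (2023).

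**Lemma A.3.** *Let $\Xi_1,\dots,\Xi_n$ be i.i.d. centered vectors with covariance $\Lambda$. Let $J$ be a symmetric matrix with $\mathbb E(\Xi_1'J\Xi_2)^4=O(1)$, and let $\Theta\sim\mathcal N(0,\Lambda)$. Then the difference between the characteristic functions of*

$$
\{2n(n-1)\}^{-1/2}\sum_{i\ne j}\Xi_i'J\Xi_j\qquad\text{and}\qquad2^{-1/2}\{\Theta'J\Theta-\operatorname{tr}(J\Lambda)\}
$$

*tends to zero pointwise.*

*Proof.* Replace the $\Xi_i$ one at a time by independent copies $\Theta_i$ of $\Theta$. By conditioning and Jensen's inequality, making one argument of $\Xi_1'J\Xi_2$ Gaussian multiplies its fourth moment by at most three. So all the pair terms have bounded fourth moments.

The statistic is affine in the $i$th vector. Given that vector, its linear part is $O(n^{-1})$ times a sum of $n-1$ independent centered terms. This part has fourth moment $O(n^{-2})$, and hence absolute third moment $O(n^{-3/2})$. Given the other vectors, its first two moments are unchanged by the replacement. Taylor's formula gives a total error of $O(n^{-1/2})$.

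Finally, with $\Theta=n^{-1/2}\sum_i\Theta_i$,

$$
\sum_{i\ne j}\Theta_i'J\Theta_j=n\{\Theta'J\Theta-\operatorname{tr}(J\Lambda)\}-\sum_i\{\Theta_i'J\Theta_i-\operatorname{tr}(J\Lambda)\}.
$$

Each bracket has variance $2\mathbb E(\Xi_1'J\Xi_2)^2=O(1)$, so the last sum is $O_p(\sqrt n)$. ∎

**Lemma A.4.** *If $\lambda\in\mathcal S_\rho$, $t>0$ and $t\ge\sqrt2\rho$, then*

$$
\mathbb P(N_0>t)\le\mathbb P(L_\lambda>t)\le\mathbb P(N_0+\rho\zeta_1>t).
$$

*The first inequality is strict unless $\lambda=0$.*

*Proof.* Let $\mathcal E_1,\mathcal E_2$ be standard exponential variables, independent of each other and of everything else.

Consider an independent sum of a normal variable with variance $v>0$ and finitely many gamma variables with shapes $\gamma_m$ and scales $\beta_m$. Let $f$ be its density and $\mu$ its mean. Gaussian integration by parts and the size-bias identity for gamma laws give

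$$
(x-\mu)f(x)=-vf'(x)+\sum_m\gamma_m\beta_m\{\mathbb Ef(x-\beta_m\mathcal E_1)-f(x)\}.
$$

At a global maximizer of $f$ the right side is nonpositive, so the maximizer is at most $\mu$. The law is self-decomposable, and every self-decomposable law is unimodal (Yamazato, 1978). Hence

$$
f'(x)\le0\quad\text{for }x\ge\mu. \tag{A.12}
$$

Now let $\lambda$ be nonnegative and finitely supported, with sum at most $\rho$. Put $\Pi(\lambda)=\mathbb P(L_\lambda>t)$ and $\beta_m=\sqrt2\lambda_m$. For imaginary $s$, the function $\varphi=\mathbb Ee^{sL_\lambda}$ satisfies

$$
\partial_m\varphi=s^2\lambda_m\Big(1+\frac1{1-\beta_ms}\Big)\varphi,
$$

$$
(\partial_1-\partial_m)\varphi=s^2(\lambda_1-\lambda_m)\Big(1+\frac1{(1-\beta_1s)(1-\beta_ms)}\Big)\varphi,
$$

where $\partial_m=\partial/\partial\lambda_m$. The Gaussian factor in $\varphi$ allows differentiation in the Fourier inversion formula. Writing $f_L$ for the density of $L$, we get

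$$
\partial_m\Pi=-\lambda_m\{f'_{L_\lambda}(t)+f'_{L_\lambda+\beta_m\mathcal E_1}(t)\},
$$

$$
(\partial_1-\partial_m)\Pi=-(\lambda_1-\lambda_m)\{f'_{L_\lambda}(t)+f'_{L_\lambda+\beta_1\mathcal E_1+\beta_m\mathcal E_2}(t)\}\qquad(m\ne1).
$$

All the variables here have mean at most $\sqrt2\rho\le t$. By (A.12), $\Pi$ is nondecreasing in each coordinate. It also does not decrease when mass moves to the largest coordinate. Therefore

$$
\Pi(0)\le\Pi(\lambda_1,0,\dots)\le\Pi(\lambda)\le\Pi(\rho,0,\dots).
$$

Truncations of the series $L_\lambda$ converge in $L^2$ to a variable with a continuous law. So these inequalities extend to all of $\mathcal S_\rho$.

For strictness, note that $x^{-1}\partial_1\Pi(x,0,\dots)\to-2f'_{N_0}(t)>0$ as $x\downarrow0$. ∎

## B. Proof of main results

**Proof of Theorem 3.1.** We first bound $\sum_m\lambda_m$. Let $|\Psi|=1$ and $M=D_1'\Psi D_2$, so that $U'\Psi V=Z_1'MZ_2$ and $|M|^2\le\delta_n$. Take a singular value decomposition $M=\sum_is_ic_i\tilde c_i'$, and put $O=\sum_ic_i\tilde c_i'$. By von Neumann's trace inequality,

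$$
\sum_is_i=\langle\Psi,D_1OD_2'\rangle\le\{\operatorname{tr}(O'D_1'D_1O\,D_2'D_2)\}^{1/2}\le\sqrt{\rho_n}.
$$

Hence

$$
|U'\Psi V|\le\frac12\sum_is_i\{(c_i'Z_1)^2+(\tilde c_i'Z_2)^2\}\le\sqrt{\rho_n}+\omega_\Psi,
$$

where $\omega_\Psi\ge0$ and $\mathbb E\omega_\Psi^2\le C\delta_n$ by Lemma A.1(3).

Fix $m_0$ and $\epsilon>0$. Choose a finite set $\mathcal C$ of unit vectors such that $|z|\le(1+\epsilon)\max_{c\in\mathcal C}c'z$ on $\mathbb R^{m_0}$. Take $z=(U'\Psi_{nm}V)_{m\le m_0}$. Each $c'z$ has the form $U'\Psi V$ with $|\Psi|=1$, so

$$
\Big(\sum_{m\le m_0}\lambda_{nm}\Big)^{1/2}=(\mathbb E|z|^2)^{1/2}\le(1+\epsilon)\big(\sqrt{\rho_n}+C\,\#\mathcal C\,\sqrt{\delta_n}\big).
$$

Let $n\to\infty$, then $\epsilon\downarrow0$, and then $m_0\to\infty$. This proves $\lambda\in\mathcal S_\rho$.

Next fix $m_0$ again, and put

$$
S_{ijkl}=\sum_{m\le m_0}\lambda_{nm}\Psi_{nm,ik}\Psi_{nm,jl},\qquad\tilde S_{ijkl}=S_{ijlk}.
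$$

The argument for (A.10), applied to $U$ and $V$, gives $\lambda_{nm}\|\Psi_{nm}\|^2\le C\delta_n$. Thus $\|\tilde S_{ik|jl}\|\le Cm_0\delta_n$. The matrix $S_{ik|jl}$ is positive semidefinite with bounded trace, so $\langle S,\tilde S\rangle\to0$. For the same reason, $\langle S,A\otimes B\rangle\to0$.

Since $R$ is symmetric in $k$ and $l$, the four quantities $\langle R,S\rangle$, $\langle R,\tilde S\rangle$, $|S|^2$ and $|\tilde S|^2$ all tend to $\sum_{m\le m_0}\lambda_m^2$. Consequently,

$$
0\le|R-S-\tilde S|^2=|R|^2-2\sum_{m\le m_0}\lambda_m^2+o(1).
$$

As $m_0$ is arbitrary, this and Lemma A.2 give $|R|^2\to2\sum_m\lambda_m^2$. It follows that $|R-S-\tilde S|^2\to2\sum_{m>m_0}\lambda_m^2$. The sum in (3.3) differs from $S+\tilde S$ by at most $2(\sum_{m>m_0}\lambda_m^2)^{1/2}+o(1)$ in norm. Letting $m_0\to\infty$ proves (3.3).

Finally, $\operatorname{tr}(K_n^2)=1+|R|^2+2\langle R,A\otimes B\rangle$. By Lemma A.1(3),

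$$
|\langle R,A\otimes B\rangle|=|\operatorname{Cov}(U'AU,V'BV)|\le C|A^2||B^2|\le C\delta_n.
$$

This proves (3.2). ∎

**Proof of Theorem 3.2.** (1) The arrays $f-\sqrt{\tau_1}F$ and $g-\sqrt{\tau_2}G$ are additive. Thus $\hat\tau_1/\tau_1=\mathcal B(F,F)$. This is a U-statistic with mean one and a kernel bounded in $L^2$, so its variance is $O(n^{-1})$. The same holds for $\hat\tau_2/\tau_2$. Neither fact uses $\mathcal H_0$.

Likewise, $\hat Q_n/\sqrt{\tau_1\tau_2}=\mathcal B(F,G)$. Under $\mathcal H_0$, integrating out any one observation in $F_{ij}G_{jk}$ or $F_{ij}G_{kl}$ gives zero. Terms with different index sets are therefore uncorrelated. The two corresponding averages have second moments $O(n^{-3})$ and $O(n^{-4})$. It follows that

$$
\hat T_n=\{2n(n-1)\}^{-1/2}\sum_{i\ne j}F_{ij}G_{ij}+o_p(1),\qquad
\frac{n(n-1)}{2\tau_1\tau_2}\operatorname{Var}(\hat Q_n)=\operatorname{tr}(K_n^2)+o(1). \tag{B.1}
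$$

By (A.1), Lemma A.3 applies with $\Xi_i=U_i\otimes V_i$ and $J=I$. It remains to show that

$$
2^{-1/2}\sum_m\lambda_{nm}(N_m^2-1)\xrightarrow{d}L_\lambda. \tag{B.2}
$$

Choose $m_n\to\infty$ so slowly that $\sum_{m\le m_n}(\lambda_{nm}-\lambda_m)^2\to0$. The first $m_n$ terms converge in $L^2$ to $2^{-1/2}\sum_m\lambda_m(N_m^2-1)$. The remaining terms are independent of these, and their largest weight is $O(m_n^{-1/2})$. By (3.2), their total variance tends to $1+\sum_m\lambda_m^2$. Lyapunov's theorem now gives (B.2), which does not itself use $\mathcal H_0$.

(2) If $\rho=0$, take $X$ and $Y$ independent. Otherwise, put $\pi_m=\lambda_m/\rho$ for $m\ge1$ and $\pi_0=1-\sum_{m\ge1}\pi_m$.

By singular value decompositions, we can generate $X$ and $Y$ from standard normal vectors $Z_1,Z_2$ so that

$$
U(i)=\sqrt{a_i}Z_1(i),\qquad V(i)=\sqrt{b_i}Z_2(i)
$$

in eigenbases of $A$ and $B$. Add unused coordinates so that $Z_1$ and $Z_2$ have equal length.

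Let $d_{mi}=(-1)^{\lfloor(i-1)/2^{m-1}\rfloor}$. Draw a label $m$ with law $\pi$ and a uniform sign $e$, independently of each other and of $Z_1$. If $m\ge1$, set $Z_2(i)=e\,d_{mi}Z_1(i)$. If $m=0$, draw $Z_2$ independently. The marginals are correct, and the sign makes $\Sigma=0$.

Let $\Omega_m$ be the $p\times q$ diagonal matrix with entries $d_{mi}\sqrt{a_ib_i}$. Conditionally on $(m,e)$ the pair is Gaussian, so

$$
K_{ijkl}=A_{ij}B_{kl}+\sum_{m\ge1}\pi_m\Omega_{m,ik}\Omega_{m,jl}+\sum_{m\ge1}\pi_m\Omega_{m,il}\Omega_{m,jk}.
$$

In the unfolding $ik|jl$, the first and third terms have norm at most $\delta_n$.

For the middle term, $|\Omega_m|^2=\rho_n\to\rho$. For $m\ne m'$, the partial sums of $d_{mi}d_{m'i}$ over $i$ are bounded by $2^{\max(m,m')}$. Since $a_ib_i$ is nonincreasing, summation by parts gives

$$
|\langle\Omega_m,\Omega_{m'}\rangle|\le2^{\max(m,m')}\delta_n\to0.
$$

The part of the middle term with $m>m_0$ has norm at most $\sum_{m>m_0}\pi_m$. Weyl's inequality therefore gives $\lambda_{nm}\to\rho\pi_m=\lambda_m$ for each $m$. ∎

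**Proof of Corollary 3.1.** Pass to any subsequence satisfying (3.1). By Theorem 3.2 and (B.1), the two statistics converge to $L_\lambda$ and $L_\lambda/(1+2\sum_m\lambda_m^2)^{1/2}$. The third cumulant of $L_\lambda$ is $2\sqrt2\sum_m\lambda_m^3$. Normality of either limit forces $\lambda=0$. ∎

**Proof of Theorem 3.3.** Along any subsequence satisfying (3.1), the rejection probability tends to $\mathbb P(L_\lambda>z_{1-\alpha})$. Lemma A.4 gives (1).

For (2), apply Theorem 3.2(2) with $\lambda=(x,0,\dots)$, and use continuity in $x\in[0,\rho]$.

Lemma A.4 also gives $c_\alpha(\rho)\ge z_{1-\alpha}$. So the lemma applies with $t=c_\alpha(\rho)$, which proves the bound in (3). The pairing with $\lambda=(\rho,0,\dots)$ rules out every smaller constant. ∎

**Proof of Theorem 3.4.** We may assume (3.1). The map $f\mapsto\tilde f$ annihilates additive arrays, so $\tilde f=\sqrt{\tau_1}\tilde F$ and $\tilde g=\sqrt{\tau_2}\tilde G$.

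The difference $\tilde F_{12}-F_{12}$ is $O(n^{-1/2})$ in $L^2$ and bounded in $L^8$. It therefore tends to zero in $L^4$, and the same holds for $G$. Hence $\tilde F_{12}\tilde G_{12}-F_{12}G_{12}\to0$ in $L^2$. By orthogonality of the products $e_ie_j$, $i<j$,

$$
T_n^*=\{2n(n-1)\}^{-1/2}\sum_{i\ne j}e_ie_jF_{ij}G_{ij}+o_p(1).
$$

Take a second independent set of signs $\tilde e_i$. The vectors

$$
\Xi_i=(e_iU_i\otimes V_i,\ \tilde e_iU_i\otimes V_i)
$$

are centered with covariance $K_n\oplus K_n$, whether or not $\mathcal H_0$ holds. Apply Lemma A.3 with $J=c_1I\oplus c_2I$ for arbitrary real $c_1,c_2$, and then use (B.2). This shows that the two versions of $T_n^*$ converge jointly to independent copies of $L_\lambda$.

For each $x$, the conditional probability $\mathbb P(T_n^*\le x\mid\text{data})$ thus has mean tending to $\mathbb P(L_\lambda\le x)$ and variance tending to zero. The distribution function of $L_\lambda$ is continuous and strictly increasing. Hence $\hat c_\alpha$ converges in probability to its $(1-\alpha)$-quantile. The first assertion follows from Theorem 3.2(1), and the second is the case $\lambda=0$. ∎

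**Proof of Corollary 3.2.** Put $\kappa=\operatorname{tr}^2(\Sigma_1)/\operatorname{tr}(\Sigma_1^2)$ and

$$
\ell_{ij}=\frac{|X_i-X_j|^2}{2\operatorname{tr}\Sigma_1}-1=\kappa^{-1/2}\Big\{\frac{|U_i|^2+|U_j|^2}2-\operatorname{tr}A-F_{ij}\Big\}.
$$

Lemma A.1 gives $\mathbb E\ell_{12}^4\le C\kappa^{-2}$. For $x\ge-1$ we have $|\sqrt{1+x}-1-x/2|\le x^2/2$. So the rescaled distance $-2\sqrt\kappa\sqrt{1+\ell_{ij}}$ equals $F_{ij}$, plus an additive array, plus a remainder whose $L^2$ norm is $O(\kappa^{-1/2})=o(n^{-1})$. The same holds for $Y$.

The two rescalings cancel in (2.1). By the Cauchy–Schwarz inequality, the remainders change each of $\mathcal B(F,G)$, $\mathcal B(F,F)$ and $\mathcal B(G,G)$ by $o_p(n^{-1})$. Since $\hat T_n=O_p(1)$ and the last two forms tend to one in probability, $\hat T_n^{\rm d}-\hat T_n=o_p(1)$. ∎
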